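# A Short Proof that Stratified Higher-Order Logic Programs Have a Unique Stable Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogaerts et al. (2024) defined stable and well-founded semantics for the higher-order logic programming language HOL. They proved that every stratified HOL program has a two-valued well-founded model, which is its only stable model. We give a shorter proof of this theorem for the same class of programs. In the lowest stratum that contains an undefined atom, an undefined body literal is itself an undefined atom of that stratum. These atoms therefore form an unfounded set, which is impossible in a three-valued stable model. The argument uses one structural induction and requires no two-valued semantics and no splitting theorem. We import only the Knaster–Tarski theorem and the general existence theorem for well-founded fixpoints.

*Keywords:* Higher-Order Logic Programming, Stable Model Semantics, Stratification, Unfounded Sets.

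## 1 Introduction

Recent work has extended answer set programming to languages in which predicates take other predicates as arguments. Bogaerts et al. (2024) gave such a language, HOL, a stable and a well-founded semantics by means of Approximation Fixpoint Theory (AFT). They also extended stratification (Apt et al. 1988) to HOL, and showed that a stratified program has a two-valued well-founded model which is its unique stable model (their Theorems 7.3 and 7.4). This generalizes a classical property of first-order programs (Gelfond and Lifschitz 1988; Van Gelder et al. 1991). Stratified programs have since played a central role in the study of higher-order Datalog (Charalambidis et al. 2025, 2026b).

The original proof is more involved than the statement suggests. It introduces a two-valued semantics alongside the three-valued one, and shows that the two-valued semantics of an expression depends only on the predicates occurring in it. Its key lemma then computes the three-valued operator, on the relevant strata, as a pair of two-valued operators. That lemma is proved by carrying an isomorphism between three-valued relations and pairs of two-valued ones through application at every type.

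In this paper we show that this computation is unnecessary. We begin as Bogaerts et al. do, by making the undefined atoms of the lowest possible stratum false. The main idea is that we then need to follow only *one literal per rule*. A rule for an undefined atom has a literal that is not true. If that literal is false, it stays false by monotonicity. If it is undefined, stratification forces it to be one of the atoms that we have just made false. Apart from the definition of application, the argument uses only two facts about evaluation: it is monotone in precision, and two-valued inputs give two-valued outputs. Facts of this kind are needed anyway to show that the well-founded model exists.

Section 2 illustrates the idea. Sections 3–5 recall the language and its semantics, and Section 6 states the theorem. Section 7 discusses earlier work. The appendices contain the proofs, which assume no result of Bogaerts et al.

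## 2 A Motivating Example

Consider the following program, in which `p` and `q` have type $o$.

```
neg Q ← ~Q.
q     ← q.
p     ← neg q.
```

Put `neg` and `q` in stratum 0 and `p` in stratum 1. The interpretation that reads `neg` as negation and leaves `p` and `q` undefined is a fixpoint of the program's three-valued operator. It is not stable, because once `q` is made false, the only rule for `q` has a false body. In other words, `q` was supported only by itself.

It matters that we treat only the lowest stratum. If we make `p` false as well, the body of its rule does not become false, because the argument of `neg` has changed. In the lowest stratum with an undefined atom this cannot happen, since all arguments come from still lower strata and are already two-valued.

If the last rule is replaced by `p ← neg p`, the program is no longer stratified, and `p` is undefined in every fixpoint.

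## 3 The Language HOL

The definitions in Sections 3–5 are those of Bogaerts et al. (2024), in slightly lighter notation.

**Definition 3.1.** *Predicate types* $\pi$ and *argument types* $\rho$ are generated by
$$\pi ::= o \mid \rho\to\pi, \qquad\qquad \rho ::= \iota \mid \pi .$$
There are variables and constants of every argument type. Those of type $\iota$ are called *individual*, and the others are *predicate* variables and constants. *Terms* are built from them by application: terms $E_1:\rho\to\pi$ and $E_2:\rho$ yield the term $(E_1\,E_2):\pi$.

An *expression* is a term, a negation ${\sim}E$ of a term $E:o$, or an equality $E_1\approx E_2$ of terms of type $\iota$. Negations and equalities have type $o$. Expressions of type $o$ are called *literals*.

No application has type $\iota$, so an equality contains no predicate constant. Every term can be written uniquely as $h\,E_1\cdots E_k$, where $k\ge 0$ and $h$ is a variable or a constant.

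**Definition 3.2.** A *rule* has the form $p\,\overline R\leftarrow L_1\wedge\dots\wedge L_m$. Here $p$ is a predicate constant, $\overline R$ is a list of distinct variables such that $p\,\overline R$ has type $o$, and the $L_i$ are literals. A *program* is a finite set of rules.

From now on we fix a program $\mathsf P$ and let $D$ be the set of its individual constants.

## 4 The Three-Valued Semantics of HOL

Predicates take two-valued arguments and return one of three truth values, ordered by $\mathit{false}<\mathit{undef}<\mathit{true}$.

**Definition 4.1.** Each type has a two-valued domain $[\![\rho]\!]$ and a three-valued domain $[\![\rho]\!]^*\supseteq[\![\rho]\!]$:

- $[\![\iota]\!]=[\![\iota]\!]^*=D$;
- $[\![o]\!]=\{\mathit{false},\mathit{true}\}$ and $[\![o]\!]^*=\{\mathit{false},\mathit{undef},\mathit{true}\}$;
- $[\![\rho\to\pi]\!]$ consists of all functions $[\![\rho]\!]\to[\![\pi]\!]$, and $[\![\rho\to\pi]\!]^*$ of all functions $[\![\rho]\!]\to[\![\pi]\!]^*$.

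The *precision order* $\preceq$ is equality at type $\iota$. At type $o$ it is generated by $\mathit{undef}\prec\mathit{false}$ and $\mathit{undef}\prec\mathit{true}$. At function types it is pointwise.

An element of $[\![\rho_1\to\dots\to\rho_k\to o]\!]^*$ is thus a table of truth values indexed by $[\![\rho_1]\!]\times\dots\times[\![\rho_k]\!]$. It is two-valued exactly when no entry is $\mathit{undef}$. Hence every element lies below a two-valued one, and two-valued elements are $\preceq$-maximal. A non-empty set of tables has a $\preceq$-greatest lower bound $\sqcap$, which keeps the entries on which they all agree and is $\mathit{undef}$ elsewhere.

For $f\in[\![\rho\to\pi]\!]^*$ and $e\in[\![\rho]\!]^*$ we may therefore put
$$f\cdot e\;=\;\sqcap\,\{\,f(d)\mid d\in[\![\rho]\!],\ e\preceq d\,\}.$$
By the maximality of two-valued elements,
$$f\cdot e=f(e)\quad\text{whenever $e$ is two-valued.}\tag{1}$$

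**Definition 4.2.** An *interpretation* $\mathcal I$ maps each predicate constant $p:\pi$ of $\mathsf P$ into $[\![\pi]\!]^*$. Interpretations are ordered pointwise by $\preceq$. A *state* $s$ maps each variable $R:\rho$ into $[\![\rho]\!]$. The value of an expression or a rule body is given as follows.

1. $[\![R]\!]^*_s(\mathcal I)=s(R)$ for variables, $[\![c]\!]^*_s(\mathcal I)=c$ for individual constants, and $[\![p]\!]^*_s(\mathcal I)=\mathcal I(p)$ for predicate constants.
2. $[\![(E_1\,E_2)]\!]^*_s(\mathcal I)=[\![E_1]\!]^*_s(\mathcal I)\cdot[\![E_2]\!]^*_s(\mathcal I)$.
3. An equality is true if its two sides have the same value, and false otherwise.
4. Negation exchanges $\mathit{true}$ and $\mathit{false}$ and fixes $\mathit{undef}$.
5. The value of a body is the minimum of the values of its literals, with $\min\emptyset=\mathit{true}$.

**Definition 4.3.** The *immediate consequence operator* $\mathcal T_{\mathsf P}$ is defined, with $\max\emptyset=\mathit{false}$, by
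$$\mathcal T_{\mathsf P}(\mathcal I)(p)\,\overline d=\max\{\,[\![B]\!]^*_s(\mathcal I)\mid (p\,\overline R\leftarrow B)\in\mathsf P,\ s\text{ a state with }s(\overline R)=\overline d\,\}.$$

The next lemma is the only structural induction in the paper. It does not involve stratification.

**Lemma 4.1.** *Let $E$ be an expression and $s$ a state.*

*(a) If $\mathcal I\preceq\mathcal J$, then $[\![E]\!]^*_s(\mathcal I)\preceq[\![E]\!]^*_s(\mathcal J)$.*

*(b) If $\mathcal I(q)$ is two-valued for each predicate constant $q$ in $E$, then $[\![E]\!]^*_s(\mathcal I)$ is two-valued.*

*Consequently, $\mathcal T_{\mathsf P}$ is $\preceq$-monotone and maps two-valued interpretations to two-valued ones.*

## 5 Approximation Fixpoint Theory and Stable Models

An *atom* is a formal tuple $p\,d_1\cdots d_k$, where $p:\rho_1\to\dots\to\rho_k\to o$ is a predicate constant of $\mathsf P$ and $d_i\in[\![\rho_i]\!]$. An interpretation is just an assignment of truth values to atoms.

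We identify an interpretation with the pair $(I,J)$, where $I$ is its set of true atoms and $J\supseteq I$ is its set of atoms that are not false. Then $(I,J)\preceq(I',J')$ means $I\subseteq I'\subseteq J'\subseteq J$. Write
$$\mathcal T_{\mathsf P}(I,J)=(A_1(I,J),A_2(I,J)).$$
This is the approximator $A_{\mathsf P}$ of Bogaerts et al., with relations read as sets. Its monotonicity says that, whenever $I\subseteq I'\subseteq J'\subseteq J$,
$$A_1(I,J)\subseteq A_1(I',J')\subseteq A_2(I',J')\subseteq A_2(I,J).\tag{2}$$

**Definition 5.1.** An interpretation $(I,J)$ is a *three-valued stable model* of $\mathsf P$ if

- $I$ is the least set $X\subseteq J$ with $A_1(X,J)=X$, and
- $J$ is the least set $X\supseteq I$ with $A_2(I,X)=X$.

It is a *stable model* if, in addition, $I=J$. The *well-founded model* is the $\preceq$-least three-valued stable model.

In particular, every three-valued stable model is a fixpoint of $\mathcal T_{\mathsf P}$. The existence of the well-founded model rests, here as in Bogaerts et al., on the basic theorem of AFT.

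**Theorem 5.1** (Denecker et al. 2002, Theorem 3.7; see also Denecker et al. 2004). *Let $L$ be a complete lattice. Order $L^c=\{(x,y)\in L^2\mid x\le y\}$ by putting $(x,y)\preceq(x',y')$ iff $x\le x'$ and $y'\le y$. Let $A=(A_1,A_2):L^c\to L^c$ be $\preceq$-monotone, with $A_1(x,x)=A_2(x,x)$ for all $x$. Then there is a $\preceq$-least pair $(x,y)\in L^c$ such that $x$ is the least fixpoint of $A_1(\cdot,y)$ in $[\bot,y]$ and $y$ is the least fixpoint of $A_2(x,\cdot)$ in $[x,\top]$.*

By Lemma 4.1, the theorem applies to $\mathcal T_{\mathsf P}$, with $L$ the powerset of the atoms. So every program, stratified or not, has a well-founded model. We make no other use of Theorem 5.1.

The following lemma is a form of the familiar principle that stable models contain no unfounded sets.

**Lemma 5.1.** *Let $\mathcal M$ be a three-valued stable model and $U$ a set of atoms undefined in $\mathcal M$. Let $\mathcal N$ result from $\mathcal M$ by making the atoms of $U$ false. If every atom of $U$ is false in $\mathcal T_{\mathsf P}(\mathcal N)$, then $U=\emptyset$.*

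## 6 Properties of Stratified Programs

We use the notion of stratification of Bogaerts et al. (2024, Definition 7.1) unchanged.

**Definition 6.1.** A program is *stratified* if each predicate constant $q$ can be given a *stratum* $S(q)\in\mathbb N$ so that the following holds. Whenever $q$ occurs in a body literal $L$ of a rule for $p$:

- (S1) $S(q)\le S(p)$;
- (S2) $S(q)<S(p)$ if $L$ is a negation;
- (S3) $S(q)<S(p)$ if $q$ occurs in $E_2$ for some subexpression $(E_1\,E_2)$ of $L$.

The stratum of an atom is that of its predicate constant.

These conditions leave only one place in a literal for a predicate constant of the head's own stratum: the position $h$ in a positive literal $h\,E_1\cdots E_k$. If all lower strata are two-valued, this is also the only place where undefinedness can enter the literal. Together with Lemma 5.1, this observation gives the following result.

**Theorem 6.1.** *Every three-valued stable model of a stratified HOL program is two-valued.*

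The theorem of Bogaerts et al. follows at once.

**Theorem 6.2.** *The well-founded model of a stratified HOL program is two-valued. It is the only three-valued stable model of the program, and in particular its unique stable model.*

## 7 Related and Future Work

The closest work is that of Bogaerts et al. (2024), to whom the semantics, the definition of stratification and Theorem 6.2 are due. Their Appendix C chooses the same stratum and the same modified interpretation as we do, and also concludes from the minimality of the upper bound. Lemma 4.1(a) is their monotonicity lemma, and Lemma 4.1(b) is a local variant of their Lemma 5.2. We reprove both.

The difference lies in the central step, which shows that the modified upper bound is closed under the operator. They establish an identity of the form $A_{\mathsf P}(I,J)=(T_{\mathsf P}(I),T_{\mathsf P}(J))$ on the relevant strata, where $T_{\mathsf P}$ is the two-valued operator. We exhibit one false literal in each relevant rule. This removes the identity and its higher-type induction, the locality lemma and its corollary, and the two-valued semantics with the lemmas that connect it to the three-valued one.

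Unfounded sets are due to Van Gelder et al. (1991), who also proved that locally stratified first-order programs have two-valued well-founded models. Our argument shows that this classical tool applies directly to HOL. The connection between stability and the absence of unfounded sets is developed by Leone et al. (1997). The test in Lemma 5.1, which first makes a set false and then applies the operator, is the unfoundedness step in the well-founded inductions of Denecker and Vennekens (2007).

A different route to results of this kind is to build models stratum by stratum. Vennekens et al. (2006) and Bogaerts and Cruz-Filipe (2021) give algebraic splitting theories for AFT, and Pelov et al. (2007) treat stratified programs with aggregates. To apply a splitting theorem here, one must still show that the operator splits and analyse it on each stratum. Charalambidis et al. (2026a) prove that stratified higher-order programs have a unique *equilibrium* model, by a bottom-up construction along splitting sets with an auxiliary evaluation function. That result concerns a different semantics, about which we make no claim.

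Our proof uses the strata only to choose a lowest one containing an undefined atom. It would be interesting to adapt it to strata assigned to atoms instead of predicate constants. Such a notion could cover recursion through negation on a shrinking argument, as in the Generalized Geography program of Bogaerts et al.

## Appendix A Proofs of Sections 4 and 5

**Lemma 4.1.** *Let $E$ be an expression and $s$ a state. (a) If $\mathcal I\preceq\mathcal J$, then $[\![E]\!]^*_s(\mathcal I)\preceq[\![E]\!]^*_s(\mathcal J)$. (b) If $\mathcal I(q)$ is two-valued for each predicate constant $q$ in $E$, then $[\![E]\!]^*_s(\mathcal I)$ is two-valued. Consequently, $\mathcal T_{\mathsf P}$ is $\preceq$-monotone and maps two-valued interpretations to two-valued ones.*

*Proof.* Variables, individual constants and equalities have two-valued values that do not depend on $\mathcal I$. For a predicate constant, (a) and (b) are the hypotheses. By induction, it remains to check that each operation used in evaluation is $\preceq$-monotone and preserves two-valuedness.

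This is clear for negation. Application preserves two-valuedness by (1). It is monotone because making $e$ more precise shrinks the set whose greatest lower bound is $f\cdot e$, while making $f$ more precise raises each member of that set.

For $\mathcal T_{\mathsf P}$ we also need maxima and minima, which clearly preserve two-valuedness. A maximum is true iff some member is true, and false iff all members are false. Both conditions persist when the members become more precise. Minima are dual. ∎

**Lemma 5.1.** *Let $\mathcal M$ be a three-valued stable model and $U$ a set of atoms undefined in $\mathcal M$. Let $\mathcal N$ result from $\mathcal M$ by making the atoms of $U$ false. If every atom of $U$ is false in $\mathcal T_{\mathsf P}(\mathcal N)$, then $U=\emptyset$.*

*Proof.* Write $\mathcal M=(I,J)$ and $\mathcal N=(I,K)$, where $K=J\setminus U$. For $I\subseteq X\subseteq K$, (2) gives
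$$I=A_1(I,J)\subseteq A_2(I,X)\subseteq A_2(I,K)\subseteq A_2(I,J)=J .$$
By hypothesis $A_2(I,K)$ is disjoint from $U$, so $A_2(I,X)\subseteq K$. Thus the monotone map $A_2(I,\cdot)$ sends the interval $[I,K]$ into itself. A monotone self-map of a complete lattice has a fixpoint (Tarski 1955), so this map has a fixpoint in $[I,K]$. Since $J$ is its least fixpoint above $I$, we get $J\subseteq K$, that is, $U=\emptyset$. ∎

## Appendix B Proofs of Section 6

**Theorem 6.1.** *Every three-valued stable model of a stratified HOL program is two-valued.*

*Proof.* Suppose that a three-valued stable model $\mathcal M$ has an undefined atom. Let $n$ be the least stratum of such an atom, and let $U\neq\emptyset$ be the set of undefined atoms of stratum $n$. Let $\mathcal N\succeq\mathcal M$ result from making the atoms of $U$ false. We show that they are all false in $\mathcal T_{\mathsf P}(\mathcal N)$, contradicting Lemma 5.1.

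Take an atom $p\,\overline d\in U$, a rule $p\,\overline R\leftarrow B$, and a state $s$ with $s(\overline R)=\overline d$. All values below are taken in the state $s$. Since $\mathcal M=\mathcal T_{\mathsf P}(\mathcal M)$ and $p\,\overline d$ is not true, some literal $L$ of $B$ is not true in $\mathcal M$. It suffices to show that $L$ is false in $\mathcal N$.

If $L$ is false in $\mathcal M$, this follows from Lemma 4.1(a).

Otherwise $L$ is undefined in $\mathcal M$. By Lemma 4.1(b), it contains a predicate constant $q$ that is not two-valued in $\mathcal M$. The choice of $n$ and (S1) give $S(q)=n=S(p)$. So $L$ is not an equality, by (S2) it is not a negation, and by (S3) it has the form
$$L=q\,E_1\cdots E_k ,$$
where the $E_j$ contain only predicate constants of strata below $n$.

These constants are two-valued in $\mathcal M$, so by Lemma 4.1(b) each $E_j$ has a two-valued value $e_j$ in $\mathcal M$. By Lemma 4.1(a) and the maximality of $e_j$, it has the same value in $\mathcal N$. Hence, by (1), in both interpretations $L$ has the value of the atom $q\,e_1\cdots e_k$. This atom is undefined in $\mathcal M$ and has stratum $n$, so it belongs to $U$. Therefore $L$ is false in $\mathcal N$. ∎

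**Theorem 6.2.** *The well-founded model of a stratified HOL program is two-valued. It is the only three-valued stable model of the program, and in particular its unique stable model.*

*Proof.* The well-founded model $\mathcal W$ exists by Lemma 4.1 and Theorem 5.1. It is two-valued by Theorem 6.1, and hence $\preceq$-maximal. Every three-valued stable model $\mathcal M$ satisfies $\mathcal W\preceq\mathcal M$, so $\mathcal M=\mathcal W$. ∎
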